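# The Price of Hiding the Sensors in Distributed Online Localization Is log log T

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online localization, in which $N$ sensors minimize a sum of nonconvex range costs while an eavesdropper reads every message. The minimizer is the target, which does not depend on where the sensors are. We show that the sensors nevertheless cannot find it without disclosing their positions. If one node has first-order regret at most $R$ over $T$ rounds, then, given the target, the messages carry at least $c\ln\ln(T/R)-C$ nats about the positions. This holds for every randomized algorithm, every fixed number of sensors and any finite amount of communication. For a stationary target, a Laplace-perturbed gradient method attains this order over time-varying directed networks. In particular, the least leakage compatible with $O(\sqrt T)$ regret is $\Theta(\ln\ln T)$. We also prove that $(\epsilon,\delta)$-differential privacy requires $1+\epsilon\ge c\min\{\sqrt{\ln(T/R)},1/\delta\}$, even when adjacent problems have the same minimizer.

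**Keywords:** distributed localization; nonconvex online optimization; information leakage; differential privacy; lower bounds.

## 1. Introduction

In distributed online optimization, nodes exchange messages in order to minimize a sum of local costs, and these messages expose their data. Differential privacy [3] is the usual protection. Zhou and Li [1] combined it with distributed mirror descent for nonconvex costs. Their algorithm has $O(\sqrt T)$ regret in the first-order sense of [2]. It spends a budget $\epsilon$ in each round, hence $T\epsilon$ in total.

For general costs, some disclosure is inevitable because the minimizer depends on the private data. This reason disappears in the motivating example of [1], the localization of a target from range measurements. A sensor's private datum is its position, and moving the sensor changes its cost without changing the minimizer. A trusted party could announce the target and disclose nothing else. We therefore ask: *can the sensors find the target by themselves without revealing where they are, and if not, how much must they reveal?*

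To our knowledge, earlier work does not decide whether this leakage can stay bounded. Huang et al. [4] obtained a finite privacy budget at the price of a residual error. Nozari et al. [5] proved an impossibility result for a class of message-perturbing algorithms. Wang and Nedić [6] combined a finite budget with convergence under additional restrictions on the gradients of adjacent costs. Shu et al. [7] hid the anchors in localization by cryptographic means, whereas our attacker is computationally unbounded and reads all links.

The closest lower bounds come from secure computation. Kushilevitz [8] characterized the finite two-party functions that can be computed without leakage. Maji et al. [9] and Künzler et al. [10] extended the characterization to negligible leakage, which gives a positive leakage for each fixed function outside the class. Quantitative bounds for discrete functions, such as comparisons and auctions, appear in [11–13].

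Localization raises three further difficulties. The answer is only approximate. The inputs of redundant sensors are correlated. Most importantly, an unbounded lower bound must charge the algorithm again at each spatial scale, and so must exclude that one early disclosure pays for all later scales.

The contributions of this paper are as follows (see Table 1).

- We prove that every algorithm with regret $R$ leaks at least $c\ln\ln(T/R)-C$ nats. Thus sublinear regret and bounded leakage are incompatible.
- We give an algorithm that leaks at most $\frac{Nd}{2}\ln\ln(T/R)+C$ nats in dimension $d$, so the order is exact.
- We bound the differential privacy budget from both sides. These two bounds do not match.

**Table 1.** Privacy over the whole horizon at regret $O(\sqrt T)$.

| Reference | Protected data | Measure | Upper bound | Lower bound |
|---|---|---|---|---|
| [1] | arbitrary local costs | pure privacy budget | $T\epsilon$ | none |
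| this paper | positions, given the target | budget for small fixed $\delta$ | $O(\ln T)$ | $c\min\{\sqrt{\ln T},1/\delta\}-1$ |
| this paper | positions, given the target | mutual information | $O(\ln\ln T)$ | $\Omega(\ln\ln T)$ |

The lower bound borrows three ideas: stopping a protocol when it first distinguishes inputs [9], splitting messages into weak signals [15], and the averaging lemma of kinetic theory [14]. We prove the forms that we need.

Section 2 describes the problem. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $|A|$ is Lebesgue measure, $I$ is mutual information and $\mathrm{KL}$ is relative entropy. For a random vector $Z$, let $\|Z\|_\psi=\inf\{b>0:\mathbb Ee^{\|Z\|/b}\le2\}$. This is a norm, and $\mathbb E\|Z\|^2\le2\|Z\|_\psi^2$. Positive constants $c,C$ may change from line to line. They depend only on $N,d,B,\mu$ and the sets introduced in Section 2.

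## 2. Preliminaries and Problem Description

### 2.1. Graph theory

The nodes $1,\dots,N$ communicate over a fixed sequence of digraphs $G(t)$. The sequence is *$B$-strongly connected* if the union of the graphs over each block $\{(k-1)B+1,\dots,kB\}$ is strongly connected. In that case, an item that every holder forwards in every round reaches all nodes within $NB$ rounds. Indeed, such a period contains $N-1$ complete blocks, and each block informs a new node until none is left.

### 2.2. Problem description

Let $N,d\ge2$. Let $\Omega,\mathcal S_1,\dots,\mathcal S_N\subset\mathbb R^d$ be closed balls of positive radius with $\mathcal S_i\cap\Omega=\emptyset$, and let $D$ be the diameter of $\Omega$. A target is at $x^0\in\Omega$, and sensor $i$ is at $s_i\in\mathcal S_i$. As in [1, Example 1], the measurements and costs are
$$d_t^i=\|x^0-s_i\|+\vartheta_t^i,\qquad f_t^i(x)=\tfrac12\big(\|x-s_i\|-d_t^i\big)^2 .$$
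The errors $\vartheta_t^i$ are independent, have mean zero and satisfy $|\vartheta_t^i|\le\nu\le1$. Their laws do not depend on $x^0$ or on $s=(s_1,\dots,s_N)$. The noiseless case $\nu=0$ is allowed.

At time $t\le T$, node $i$ chooses $x_t^i\in\Omega$, observes $d_t^i$ and sends messages to its out-neighbors. Its actions are measurable functions of its position, its measurements so far, its received messages and a private random seed. The seeds are independent. Messages take values in finite alphabets of arbitrary size, so every finite-precision implementation of the algorithm of [1] is included.

The attacker sees the transcript $\Pi$ of all messages, but not the decisions. The law of $\Pi$ is denoted by $\mathbb P_{x^0,s}$. Put
$$F(x)=\tfrac12\sum_{j=1}^N\big(\|x-s_j\|-\|x^0-s_j\|\big)^2 .$$
Then $\|\nabla F(x)\|\le N\|x-x^0\|$.

**Assumption 1.** The graph sequence is $B$-strongly connected.

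**Assumption 2.** There is $\mu>0$ such that $\langle\nabla F(x),x-x^0\rangle\ge\mu\|x-x^0\|^2$ for all $x,x^0\in\Omega$ and all $s$.

**Example 1.** With $n_j=(x-s_j)/\|x-s_j\|$, we have
$$\langle\nabla F(x),x-x^0\rangle=\sum_j\langle n_j,x-x^0\rangle^2+O(\|x-x^0\|^3).$$
Hence Assumption 2 holds if the directions from the center of $\Omega$ to the centers of the $\mathcal S_j$ span $\mathbb R^d$ and the radii are small. The local costs remain nonconvex, since the Hessian of $f_t^j$ has a negative eigenvalue wherever $\|x-s_j\|<d_t^j$.

**Definition 1** ([1]). The regret of node $i$ is
$$R_T^i(x^0,s)=\max_{x\in\Omega}\mathbb E\sum_{t=1}^T\sum_{j=1}^N\langle\nabla f_t^j(x_t^i),x_t^i-x\rangle .$$

The gradient is affine in $\vartheta_t^j$, which is independent of $x_t^i$. We may therefore replace $\sum_j\nabla f_t^j$ by $\nabla F$, and Assumption 2 gives
$$\mu\sum_{t=1}^T\mathbb E\|x_t^i-x^0\|^2\le R_T^i\le ND\sum_{t=1}^T\mathbb E\|x_t^i-x^0\|.\tag{1}$$

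**Definition 2.** The *leakage* of an algorithm is $\mathcal L=I(s;\Pi\mid x^0)$, where $(x^0,s)$ is uniform on $\Omega\times\prod_i\mathcal S_i$. The algorithm is *$(\epsilon,\delta)$-private* if
$$\mathbb P_{x^0,s}[O]\le e^\epsilon\,\mathbb P_{x^0,s'}[O]+\delta$$
for every $x^0$, every set $O$ of transcripts, and all $s,s'$ that differ in one sensor.

**Remark 1.** Both notions treat the target as public. A transcript depending only on $x^0$ would have $\mathcal L=\epsilon=\delta=0$. The adjacency relation is narrower than that of [1], which strengthens the lower bounds. The lower bounds also apply to algorithms for moving targets, since these must handle a target that stays still. The upper bounds concern stationary targets only.

## 3. Algorithm Design

We use projected gradient steps with geometrically decaying Laplace noise, as in [4], but with a constant step size. Let
$$\alpha=\frac{\mu}{N^2},\qquad q_0=\sqrt{1-\frac{\mu^2}{N^2}},\qquad q=\frac{1+q_0}{2},\qquad T_k=1+kNB+\lceil\nu^2q^{-2k}\rceil .$$
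Let $Q_k$ round each coordinate to a nearest point of $q^k\mathbb Z\cap[-D-2,D+2]$.

**Algorithm 1.** The inputs are a number of stages $J\ge1$ and a public point $z_0\in\Omega$. All nodes initially play $z_0$. For $k=0,\dots,J-1$:

1. At time $T_k$, node $i$ computes
$$\bar d_k^i=\frac1{T_k}\sum_{t\le T_k}d_t^i,\qquad g_k^i=\big(\|z_k-s_i\|-\bar d_k^i\big)\frac{z_k-s_i}{\|z_k-s_i\|}.$$
2. It sends $y_k^i=Q_k(g_k^i+q^k\xi_k^i)$, where $\xi_k^i$ has independent standard Laplace coordinates. These vectors are forwarded for $NB$ rounds.
3. From time $T_{k+1}$ on, all nodes play $z_{k+1}=\mathrm{Proj}_\Omega\big(z_k-\alpha\sum_iy_k^i\big)$.

The execution is cut off at time $T$.

**Remark 2.** The dependence of $g_k^i$ on $s_i$ decays at the same rate as the noise. Each stage therefore gives the attacker one observation of $s$ with bounded precision. Since all stages concern the same finite-dimensional vector, $J$ stages reveal only $O(\ln J)$ nats.

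## 4. Algorithm Analyses

Write $e_k^i=\bar d_k^i-\|x^0-s_i\|$.

**Lemma 1.** Under Assumptions 1–2, $\|e_k^i\|_\psi\le Cq^k$ and $\|z_k-x^0\|_\psi\le Cq^k$.

*Proof.* The first bound follows from Hoeffding's inequality and $\nu/\sqrt{T_k}\le q^k$. Since $\|g_k^i\|\le D+1$, we have $\|y_k^i-g_k^i\|\le q^k(2\|\xi_k^i\|+\sqrt d)$. Hence $\|\sum_iy_k^i-\nabla F(z_k)\|_\psi\le Cq^k$.

For $z\in\Omega$, Assumption 2 gives
$$\|z-\alpha\nabla F(z)-x^0\|^2\le(1-2\alpha\mu+\alpha^2N^2)\|z-x^0\|^2=q_0^2\|z-x^0\|^2 .$$
The projection is nonexpansive, so $\|z_{k+1}-x^0\|_\psi\le q_0\|z_k-x^0\|_\psi+Cq^k$. The second bound follows because $q_0<q$. ∎

### 4.1. Privacy analysis

**Theorem 1.** Under Assumptions 1–2, Algorithm 1 satisfies $\mathcal L\le\frac{Nd}2\ln J+C$. It is also $(CJ\ln(2/\delta),\delta)$-private for every $\delta\in(0,1)$.

*Proof.* Fix $x^0$. Give the attacker the measurement errors and the unrounded vectors $g_k^i+q^k\xi_k^i$, which determine $\Pi$. Given the errors and the earlier vectors, $z_k$ is fixed and
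$$g_k^i=\big(\|z_k-s_i\|-\|x^0-s_i\|-e_k^i\big)\frac{z_k-s_i}{\|z_k-s_i\|}.$$
The sets $\mathcal S_i$ and $\Omega$ are at positive distance. So the derivative of this expression in $s_i$ has norm at most $Cq^kb_k^i$, where
$$b_k^i=q^{-k}\big(\|z_k-x^0\|+|e_k^i|\big),\qquad\|b_k^i\|_\psi\le C$$
by Lemma 1. The log-likelihood ratio between $s$ and $s'$ is thus at most $C\sum_{k,i}b_k^i$. Under $s$, this exceeds $CJ\ln(2/\delta)$ with probability at most $\delta$, which proves the second claim.

Shifting a standard Laplace law by $h$ gives relative entropy $|h|+e^{-|h|}-1\le h^2/2$. By the chain rule and data processing,
$$\mathrm{KL}(\mathbb P_{x^0,s}\|\mathbb P_{x^0,s'})\le CJ\|s-s'\|^2 .$$
Take a $J^{-1/2}$-net $\mathcal N$ of $\prod_i\mathcal S_i$ with at most $CJ^{Nd/2}$ points, and let $\bar{\mathbb P}$ be the average of $\mathbb P_{x^0,s'}$ over $s'\in\mathcal N$. Keeping only the net point nearest to $s$ gives
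$$\mathrm{KL}(\mathbb P_{x^0,s}\|\bar{\mathbb P})\le\ln\#\mathcal N+C.$$
Mutual information is at most the average relative entropy to any fixed law, so the first claim follows. ∎

### 4.2. Regret analysis

**Theorem 2.** Under Assumptions 1–2, Algorithm 1 satisfies $R_T^i\le C(1+\nu\sqrt T+Tq^J)$ for all $i,x^0,s$.

*Proof.* If $z_k$ with $k<J$ is played at time $t$, then
$$t<T_{k+1}\le\big(2+(k+1)NB\big)+\nu^2q^{-2k-2}.$$
One of the two summands is at least $t/2$, so $q^k\le Cq^{t/(2NB)}+C\nu/\sqrt t$. At all other times $z_J$ is played. Summing over $t$ and using Lemma 1 and (1) proves the bound. ∎

## 5. Lower Bound Analysis

We first treat a planar model in which each node knows a line through the target. The proof of Theorem 3 reduces localization to this model.

### 5.1. A planar model

Let $\mathbb D$ be the closed unit disk. For each $i$, let $\Psi_i=(\Psi_{i1},\Psi_{i2})$ be a bi-Lipschitz $C^2$ diffeomorphism of $2\mathbb D$ onto its image. Until the end of Lemma 5, constants depend only on $N$ and on bounds for the Lipschitz constants and second derivatives of $\Psi_i$ and $\Psi_i^{-1}$.

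A *line* is a pair $(a,b)\in[0,1]\times\mathbb R$, standing for $\{y_2=ay_1+b\}$. The line of slope $a$ through $\Psi_i(x)$ is
$$\ell_i(a,x)=\big(a,\ \Psi_{i2}(x)-a\Psi_{i1}(x)\big).$$
For a function $g$ on lines, put $\mathcal A_ig(x)=\int_0^1g(\ell_i(a,x))\,da$.

The target $X\in\mathbb D$ and the slopes $a_1,\dots,a_N$ are independent, and each $a_i$ is uniform on $[0,1]$. Node $i$ receives $\ell_i(a_i,X)$.

A *protocol* is a finite sequence of bits with a fixed order of speakers. The conditional law of each bit depends only on the speaker's line and the earlier bits. The protocol is *slow* if all these conditional probabilities lie in $[1/3,2/3]$. At the end, node 1 draws an estimate $\hat X$ from a law depending on its line and the transcript. In this model $t$ counts bits, and all processes are frozen after the last bit.

Let $p_{i,t}(L)$ be the product of the conditional probabilities of the bits sent by node $i$ up to time $t$, when its line is $L$. If the inputs are independent with laws $\lambda_i$, then the first $t$ bits have probability
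$$\prod_i\int p_{i,t}\,d\lambda_i.\tag{2}$$
For a slow protocol, the ratio of two expressions of the form (2) is a positive martingale under the law in the denominator. Each step changes it by a factor in $[1/2,2]$. Define
$$u_{i,t}(x)=\mathcal A_ip_{i,t}(x),\qquad\kappa_{i,t}(a|x)=\frac{p_{i,t}(\ell_i(a,x))}{u_{i,t}(x)}.$$
Given $X=x$, the transcript has law $P_x=\prod_iu_{i,t}(x)$. Given also $a_i=a$, it has law $P_{x,i,a}=\kappa_{i,t}(a|x)P_x$. Thus $\kappa_{i,t}(\cdot|x)$ is the posterior density of $a_i$ for an attacker who knows the target.

Let $K\ge K_0$, $\Gamma\ge1$ and $H\ge K\Gamma$, where $K_0$ is a sufficiently large constant. In Lemmas 2–5 the protocol is slow and satisfies the following conditions when $X$ is uniform on $\mathbb D$.

- **(P1)** With probability at least $15/16$, $\ |\{a:\kappa_{i,t}(a|X)\ge e^{-\Gamma}\}|\ge1/K$ for all $i$ and $t$.
- **(P2)** $\sum_i\mathbb P[\max_t\kappa_{i,t}(a_i|X)>H]\le K^{-55}/\Gamma$.
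- **(P3)** $\mathbb P[\|\hat X-X\|>r]\le r$, where $r>0$.

The first two conditions express privacy and the third expresses accuracy. Set
$$n=\lceil K^9\rceil,\qquad\eta=\frac{1}{n^{6}\Gamma},\qquad\sigma=\Big(\frac{\eta^{N+1}}H\Big)^4,\qquad\rho_m=\frac{\sigma^m}2 .$$

We now replace the uniform target by
$$X=\sum_{k\ge0}\rho_kU_k,$$
where the $U_k$ are independent and uniform on $\mathbb D$. Its density is at most four times the uniform density. Hence (P1) now holds with probability at least $3/4$, the sum in (P2) is at most $\eta$, and the probability in (P3) is at most $4r$.

Let $\mathcal G_m$ be the $\sigma$-field generated by $U_0,\dots,U_{m-1}$, and let $Y_m=\sum_{k<m}\rho_kU_k$. A *copy of level $m$* is obtained from $X$ by redrawing all $U_k$ with $k\ge m$, independently of everything else. Given $\mathcal G_m$, the target and each copy of level at least $m$ lie within $2\rho_m$ of $Y_m$ and have density at most $\rho_m^{-2}$. We only use levels $m\ge1$.

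Two points $x,y$ are *$\lambda$-close at time $t$* if $u_{i,t}(x)/u_{i,t}(y)\in[1/\lambda,\lambda]$ for all $i$. Let $\tau_\lambda(x,y)$ be the first time at which this fails, or $\infty$ if it never does.

### 5.2. Separation of scales

Given $\mathcal G_m$, let $\lambda_i$ be the uniform law on the lines $(a,b)$ with
$$|b-\Psi_{i2}(Y_m)+a\Psi_{i1}(Y_m)|\le C_1\rho_m .$$
The constant $C_1$ is chosen so that this set contains $\ell_i(a,x)$ whenever $\|x-Y_m\|\le2\rho_m$. The next lemma is a form of the averaging lemma [14].

**Lemma 2.** Let $W$ be a copy of level greater than $m$. Conditionally on $\mathcal G_m$, every fixed bounded measurable $g$ satisfies
$$\mathbb E|\mathcal A_ig(X)|\le C\int|g|\,d\lambda_i,\qquad\mathbb E|\mathcal A_ig(X)-\mathcal A_ig(W)|^2\le C\sqrt\sigma\int g^2d\lambda_i .$$

*Proof.* Set $g=0$ outside the support of $\lambda_i$, and use the coordinates $y=(\Psi_i(x)-\Psi_i(Y_m))/\rho_m$. The two points then have bounded densities on a bounded set and are within $C\sigma$ of each other. The operator becomes $\mathcal Ag(y)=\int_0^1g(a,y_2-ay_1)\,da$. The first inequality follows from Fubini's theorem.

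The Fourier transform of $\mathcal Ag$ in $y_2$ is $\int_0^1e^{-\mathrm iay_1\xi}\hat g(a,\xi)\,da$. By Plancherel's theorem, the integral of its squared modulus over $y_1$ equals $2\pi|\xi|^{-1}\int_0^1|\hat g(a,\xi)|^2da$. Split $g=g_{\rm lo}+g_{\rm hi}$ at the frequency $|\xi|=\Xi$. Then
$$\|\mathcal Ag_{\rm hi}\|_{L^2}^2\le2\pi\Xi^{-1}\|g\|_{L^2}^2 .$$
Fourier inversion and the Cauchy–Schwarz inequality give $\|\nabla\mathcal Ag_{\rm lo}\|_\infty\le C\Xi^{3/2}\|g\|_{L^2}$. The second expectation is therefore at most $C(\Xi^{-1}+\Xi^3\sigma^2)\|g\|_{L^2}^2$. Take $\Xi=\sigma^{-1/2}$. ∎

We next show that a private protocol must resolve a coarse scale before it starts on a much finer one.

**Lemma 3.** Suppose $r\le\rho_{m+1}$. Let $Z$ be a copy of level $m$, and let $W$ be a copy of a greater level. Then
$$\mathbb P[\tau_4(X,Z)<\tau_{1.1}(X,W)]\ge1-C\eta .$$

*Proof.* We condition on $\mathcal G_m$, and average over it when applying (P2) or (P3).

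*Step 1: $\tau_4(X,Z)$ is finite.* Consider the event that $\tau_4(X,Z)=\infty$, $\max_t\kappa_{1,t}(a_1|X)\le H$ and $\|\hat X-X\|\le r$. On this event $P_{X,1,a_1}\le4^NHP_Z$.

Suppose that the transcript is drawn from $P_Z$ instead. It is then independent of $(X,a_1)$, so $\hat X$ depends on $X$ only through $\ell_1(a_1,X)$. Given $a_1$, the intercept of this line and $\Psi_{11}(X)$ have joint density at most $C\rho_m^{-2}$. The intercept ranges over an interval of length $C\rho_m$. For a given estimate, $\|\hat X-X\|\le r$ confines $\Psi_{11}(X)$ to an interval of length $Cr$. So the estimate succeeds with probability at most $Cr/\rho_m$. Consequently,
$$\mathbb P[\tau_4(X,Z)=\infty]\le4r+\eta+CH\sigma\le C\eta.\tag{3}$$

*Step 2: a reference law.* Let $\mathbb Q$ be the law (2) with the $\lambda_i$ of Lemma 2. Put
$$g_{i,t}=\frac{p_{i,t}}{\int p_{i,t}\,d\lambda_i},\qquad\phi_{i,t}=\mathcal A_ig_{i,t},\qquad w_{i,t}=\prod_{j\ne i}\phi_{j,t}.$$
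By (2), $g_{i,t}(L)$ and $w_{i,t}(x)$ are $\mathbb Q$-martingales. The densities of $P_x$ and $P_{x,i,a}$ with respect to $\mathbb Q$ are $\phi_{i,t}(x)w_{i,t}(x)$ and $g_{i,t}(\ell_i(a,x))w_{i,t}(x)$.

Let $M=1/\eta$, and let $\beta$ be the first time at which $\max_i\phi_{i,t}(X)>M$. If $\beta<\tau_4(X,Z)$, then $\phi_{i,\beta}(Z)>M/4$ for some $i$. The point $Z$ is independent of $X$ and of the transcript, and $\int g_{i,\beta}\,d\lambda_i=1$. Lemma 2 and Markov's inequality give
$$\mathbb P[\beta<\tau_4(X,Z)]\le C\eta.\tag{4}$$

*Step 3: $W$ stays close to $X$ until $\beta$.* Let $S$ be the minimum of $\tau_{1.1}(X,W)$, $\beta$ and the final time. By slowness, for $t\le S$ and $v\in\{X,W\}$,
$$\phi_{j,t}(v)\le5M,\qquad w_{i,t}(X)\le3^Nw_{i,t}(v).\tag{5}$$
If $\tau_{1.1}(X,W)=S$, then $|\phi_{i,S}(X)-\phi_{i,S}(W)|\ge\phi_{i,S}(X)/11$ for some $i$. Hence
$$\mathbb P[\tau_{1.1}(X,W)=S]\le11\sum_i\mathbb E_{\mathbb Q}\big[|\phi_{i,S}(X)-\phi_{i,S}(W)|\,w_{i,S}(X)\big].\tag{6}$$
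On the right, the transcript has law $\mathbb Q$ and is independent of the points.

Fix $i$. Let $\zeta(L)$ be the first time at which $g_{i,t}(L)>5MH$, and put $\bar g_t(L)=g_{i,\min\{t,\zeta(L)\}}(L)$. Then $\bar g_t\le10MH$. For fixed points, $\mathcal A_i\bar g_t(X)-\mathcal A_i\bar g_t(W)$ is a $\mathbb Q$-martingale. Its expected modulus at $S$ is at most that at the final time, where $\bar g$ is independent of the points and Lemma 2 applies. Thus
$$\mathbb E_{\mathbb Q}\big[|\mathcal A_i\bar g_S(X)-\mathcal A_i\bar g_S(W)|\,w_{i,S}(X)\big]\le CM^NH\sigma^{1/4}=C\eta.\tag{7}$$

It remains to bound the truncation error. Fix the points, let $v\in\{X,W\}$, and write $L=\ell_i(a,v)$ and $\zeta=\zeta(L)$. Optional stopping gives
$$\begin{aligned}\mathbb E_{\mathbb Q}\big[|g_{i,S}(L)-\bar g_S(L)|\,w_{i,S}(v)\big]&\le\mathbb E_{\mathbb Q}\big[(g_{i,S}(L)+g_{i,\zeta}(L))\,w_{i,S}(v)\mathbf 1_{\zeta\le S}\big]\\&=2P_{v,i,a}[\zeta\le S].\end{aligned}$$
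By (5), $\zeta\le S$ implies $\kappa_{i,\zeta}(a|v)=g_{i,\zeta}(L)/\phi_{i,\zeta}(v)>H$. Since $v$ has the law of $X$, (P2) bounds the average of the last display over $a$ and the points by $2\eta$. Together with (5) and (7), this bounds (6) by $C\eta$.

Outside the events in (3), (4) and (6), we have $\tau_4(X,Z)\le S<\tau_{1.1}(X,W)$. ∎

The next lemma is geometric. Fix $i$ and a measurable set $A$ of lines. Call $x$ *rich* if $\mathcal A_i\mathbf 1_A(x)\ge1/(2K)$. Call $x,x'$ *neighbors* if the line through $\Psi_i(x)$ and $\Psi_i(x')$ belongs to $A$.

**Lemma 4.** Given $\mathcal G_m$, let $V_1,\dots,V_n$ be independent points with the conditional law of $X$. The probability that all of them are rich and their neighbor graph is disconnected is at most $1/K$.

*Proof.* The law of each point is within $C\sigma$ in total variation of the uniform law on $Y_m+\rho_m\mathbb D$. At a cost $Cn\sigma$, we may assume that it is uniform. Rescale this disk to $\mathbb D$, and write $\Psi$ for the correspondingly rescaled map, which obeys the same bounds. Let $\mathbb D'=(1-c_1K^{-2})\mathbb D$ and $h=c_2K^{-3}$, where first $c_1$ and then $c_2$ are chosen small.

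(a) *A rich point $x\in\mathbb D$ has a set of neighbors in $\mathbb D'$ of area at least $cK^{-3}$.* Let $x(a,z)=\Psi^{-1}(\Psi(x)+z(1,a))$ and $v=(\Psi'(x)^{-1})^{\mathsf T}x$. Then
$$\|x(a,z)\|^2\le\|x\|^2+2z(v_1+av_2)+Cz^2 .$$
If $\|x\|\ge1/2$, then $\|v\|\ge c$, so $|v_1+av_2|\ge c/K$ outside a set of slopes of measure $1/(4K)$. The remaining slopes whose lines lie in $A$ have measure at least $1/(4K)$. For each of them, $x(a,z)\in\mathbb D'$ when $z$ has the sign opposite to $v_1+av_2$ and $c'/K\le|z|\le2c'/K$, with $c'$ small. If $\|x\|<1/2$, every slope and either sign will do. The area element is comparable to $|z|\,dz\,da$, which proves (a).

Say that $x'$ is *above* $x$ if $\Psi(x')-\Psi(x)=(\Delta_1,\Delta_2)$ with $|\Delta_1|\le h$ and $2h\le\Delta_2\le4h$.

(b) *If $x\in\mathbb D'$, $x'$ is above $x$, and both are rich, then their common neighbors in $\mathbb D$ have area at least $cK^{-8}$.* Consider pairs of lines of $A$ through $\Psi(x)$ and $\Psi(x')$ whose slopes satisfy $|a-a'|\ge1/(8K)$. These pairs $(a,a')$ have measure at least $1/(8K^2)$. The two lines meet at $\Psi(x)+z(1,a)$, where
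$$z=\frac{\Delta_2-a'\Delta_1}{a-a'},\qquad h\le|z|\le40Kh .$$
This point lies in $\Psi(\mathbb D)$ when $c_2$ is small. It determines $(a,a')$, and the modulus of its Jacobian is $|z||\Delta_2-a\Delta_1|/(a-a')^2\ge h^2$. This proves (b).

Let $c_3$ be a small constant. Since $n\ge K^9$, a union bound shows that the following statements hold except with probability $Cn^2e^{-cK}$.

- Every rich sample point has a sample neighbor in $\mathbb D'$.
- Every pair of sample points as in (b) has a common sample neighbor.
- Every disk of radius $c_3h$ in $\mathbb D$ contains a sample point.

Suppose also that all sample points are rich. By the third statement, any two sample points of $\mathbb D'$ are linked by a chain of sample points of $\mathbb D'$ whose consecutive images are within $h/2$. For consecutive points $x,x''$, some sample point has its image within $h/2$ of $\Psi(x)+(0,3h)$. It is above both $x$ and $x''$, so the second statement connects them. The first statement then connects the whole sample. Finally, $Cn\sigma+Cn^2e^{-cK}\le1/K$. ∎

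### 5.3. Accumulation of leakage

We now show that the posterior of the slopes must move again at every scale.

**Lemma 5.** Conditions (P1)–(P3) imply $\ln(1/r)\le K^{37}\,\Gamma\ln H$.

*Proof.* For each $m$, take a copy $W_m$ of level $m$, and let $\theta_m=\tau_2(W_m,W_{m+1})$. Put $\gamma=e^{-\Gamma}$ and
$$\Phi_t=\sum_i\int_0^1\ln\big(\kappa_{i,t}(a|X)+\gamma\big)\,da .$$
By Jensen's inequality, $-N\Gamma\le\Phi_t\le N\ln2$. We shall prove that
$$\mathbb E\Phi_{\theta_m}-\mathbb E\Phi_{\theta_{m+3}}\ge cn^{-4}\qquad\text{whenever }r\le\rho_{m+4}.\tag{8}$$
Summing (8) over $m=1,4,7,\dots$ shows that $r>\rho_m$ for some $m\le C\Gamma n^4$. Since $\ln(1/\sigma)\le C\ln H$, the lemma then follows.

Fix $m$ with $r\le\rho_{m+4}$. Let $V_1=X$, and let $V_2,\dots,V_n$ be fresh copies of level $m+2$. Define
$$t_0=\theta_m,\qquad t_1=\min_{k,l}\tau_2(V_k,V_l),\qquad t_2=\max\{\theta_m,\theta_{m+3}\}.$$

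*Step 1: ordering the times.* By Lemma 3, the following inequalities all hold except with probability $Cn\eta$:
$$\begin{aligned}\tau_4(X,W_m)&<\tau_{1.1}(X,v)\quad\text{for }v\in\{W_{m+1},V_2,\dots,V_n\},\\ \tau_4(X,V_2)&<\tau_{1.1}(X,W_{m+3}),\\ \tau_4(X,W_{m+3})&<\tau_{1.1}(X,W_{m+4}).\end{aligned}$$
The first line gives $\theta_m\le\tau_4(X,W_m)<t_1$. The other two show that $W_{m+3}$ and $W_{m+4}$ remain $1.1$-close to $X$ through time $\tau_4(X,V_2)$, which is at least $t_1$. So, except with probability $Cn\eta$,
$$t_0<t_1<\theta_{m+3},\quad\text{and }W_{m+1},V_2,\dots,V_n\text{ are }1.1\text{-close to }X\text{ at }t_0.\tag{9}$$

*Step 2: connecting the points.* Let
$$A_i=\{L:p_{i,t_0}(L)\ge\tfrac\gamma2\,u_{i,t_0}(W_{m+1})\}.$$
Let $\mathcal E$ be the event that the following three statements hold:

- $t_0<t_1<\infty$;
- $W_{m+1},V_1,\dots,V_n$ are pairwise $1.21$-close at $t_0$;
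- for every $i$, the neighbor graph defined by $A_i$ on $V_1,\dots,V_n$ is connected.

By (P1) and (9), with probability at least $3/4-Cn\eta$, both (9) holds and $\mathcal A_i\mathbf 1_{A_i}(X)\ge1/K$ for all $i$.

Consider the event that these last inequalities hold and $X,W_{m+1}$ are $1.1$-close at $t_0$, but some graph is disconnected. It depends on the transcript only up to $t_0$. Its probability is therefore at most $2^N$ times its probability when the transcript is drawn from $P_{W_{m+1}}$.

Under the latter law, condition on $\mathcal G_{m+1}$, $W_m$, $W_{m+1}$ and the transcript. This fixes the sets $A_i$, while $(V_1,\dots,V_n)$ keeps its law given $\mathcal G_{m+1}$. By Lemma 2 at level $m+1$ and Chebyshev's inequality, except with probability $CnK^2\sqrt\sigma$,
$$|\mathcal A_i\mathbf 1_{A_i}(V_k)-\mathcal A_i\mathbf 1_{A_i}(X)|\le\frac1{2K}\quad\text{for all }i,k.$$
On the event considered, all the points are then rich, and Lemma 4 applies at level $m+2$. We obtain
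$$\mathbb P[\mathcal E]\ge\tfrac34-Cn\eta-CnK^2\sqrt\sigma-C/K\ge\tfrac12 .$$

*Step 3: some posterior moves.* Let $a_i(v,v')$ be the slope of the line through $\Psi_i(v)$ and $\Psi_i(v')$. Let $\mathcal E_k$ be the event that $\mathcal E$ holds and, for some $i$ and $l\ne k$, the slope $a=a_i(V_k,V_l)$ lies in $[0,1]$ and satisfies
$$\kappa_{i,t_0}(a|V_k)\ge\frac\gamma3,\qquad\Big|\ln\frac{\kappa_{i,t_1}(a|V_k)}{\kappa_{i,t_0}(a|V_k)}\Big|\ge\frac1{4n}.\tag{10}$$

We claim that $\mathcal E=\bigcup_k\mathcal E_k$. On $\mathcal E$, there is an $i$ for which $\chi(v)=\ln(u_{i,t_1}(v)/u_{i,t_0}(v))$ varies over the points $V_k$ by more than $\ln(2/1.21)>1/2$. By connectivity, two neighbors $v,v'$ satisfy $|\chi(v)-\chi(v')|\ge1/(2n)$. Let $L\in A_i$ be their common line and $a$ its slope. Then
$$\ln\frac{\kappa_{i,t_1}(a|v)}{\kappa_{i,t_0}(a|v)}=\ln\frac{p_{i,t_1}(L)}{p_{i,t_0}(L)}-\chi(v).$$
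The same identity holds at $v'$ with the same first term. Hence the second inequality of (10) holds at one of the two points. The first holds at both, because $L\in A_i$ and $2\cdot1.21<3$. This proves the claim.

*Step 4: it moves at the true target.* Given $\mathcal G_{m+2}$, $W_m$ and $W_{m+1}$, the points $V_k$ are exchangeable, and the definition of $\mathcal E$ is symmetric in them. The event $\mathcal E_k$ depends on the transcript only up to $t_1$. By slowness, the points $V_k$ are pairwise $4$-close at $t_1$. With expectations taken over the points,
$$\mathbb P[\mathcal E_1]=\mathbb EP_{V_1}[\mathcal E_1]=\mathbb EP_{V_k}[\mathcal E_k]\ge4^{-N}\,\mathbb EP_{V_1}[\mathcal E_k]=4^{-N}\,\mathbb P[\mathcal E_k].$$
Summing over $k$ and using (9) gives
$$\mathbb P[\mathcal E_1,\ t_1\le t_2]\ge\frac{4^{-N}}{2n}-Cn\eta\ge\frac cn.\tag{11}$$

*Step 5: charging the potential.* Given all the points, $M_{i,t}(a)=\kappa_{i,t}(a|X)+\gamma$ is a positive martingale for each $a$. Define
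$$\Delta_i(a)=\mathbb E\big[\ln M_{i,t_0}(a)-\ln M_{i,t_2}(a)\,\big|\,(U_k)_k,(W_k)_k\big].$$
Conditioning also on $V_2,\dots,V_n$ does not change this quantity, because $t_0$ and $t_2$ do not involve those points.

Let $t'=\min\{\max\{t_0,t_1\},t_2\}$ and $\omega(y)=y-1-\ln y\ge0$. Optional stopping gives, for every $a$,
$$\Delta_i(a)\ge\mathbb E\big[\omega\big(M_{i,t'}(a)/M_{i,t_0}(a)\big)\,\big|\,(U_k)_k,(W_k)_k,(V_k)_k\big].$$
On the event in (11), we have $t'=t_1$. For the slope in (10), the ratio inside $\omega$ then differs from $1$ by at least $1/(32n)$, so $\omega\ge cn^{-2}$. Setting $\Delta_i=0$ outside $[0,1]$, we get
$$\sum_i\sum_{l=2}^n\mathbb E\Delta_i\big(a_i(X,V_l)\big)\ge cn^{-3}.$$

Given $(U_k)_k$ and $(W_k)_k$, the point $\Psi_i(V_l)$ has density at most $C\rho_{m+2}^{-2}$ and lies within $C\rho_{m+2}$ of $\Psi_i(X)$. Hence the slope $a_i(X,V_l)$ has density at most $C$ on $[0,1]$. It follows that
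$$\mathbb E\Phi_{t_0}-\mathbb E\Phi_{t_2}=\sum_i\mathbb E\int_0^1\Delta_i(a)\,da\ge cn^{-4}.$$
By (9), replacing $t_2$ by $\theta_{m+3}$ changes the left side by at most $C\Gamma n\eta=Cn^{-5}$. This proves (8). ∎

We can now prove the main result.

**Theorem 3.** Let Assumption 2 hold, and let $0<R\le T/3$. Consider any algorithm on any graph sequence. Suppose that, for some node $i$, the average of $R_T^i(x^0,s)$ over uniform $(x^0,s)$ is at most $R$. Then:

(i) $\mathcal L\ge c\ln\ln(T/R)-C$.

(ii) If the algorithm is $(\epsilon,\delta)$-private, then $1+\epsilon\ge c\min\{\sqrt{\ln(T/R)},1/\delta\}$.

*Proof.* Relabel the node as node 1. By (1) and convexity, its average decision estimates $x^0$ with mean squared error at most $R/(\mu T)$.

*Step 1: reduction to the planar model.* Let $o$ and $o_j$ be the centers of $\Omega$ and $\mathcal S_j$. Choose a two-dimensional subspace $E$ to which no $o-o_j$ is orthogonal, and identify it with $\mathbb R^2$. Choose unit vectors $e_j\in E$ orthogonal to $o-o_j$. For a small constant $h$, consider the configurations
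$$x^0=\bar x+hx,\qquad s_j=\bar s_j+ha_je_j,\qquad x\in\mathbb D,\quad a_j\in[0,1],$$
where $\bar x-o\in E^\perp$ and $\bar s_j-o_j\in e_j^\perp$ have norm at most $h$. These configurations have probability at least $c$. Conditionally on them, all the displayed parameters are independent and uniform.

The leakage is the average of $\mathrm{KL}(\mathbb P_{x^0,s}\|\mathbb E_{s}\mathbb P_{x^0,s})$. Restricting to the configurations above multiplies this average by at most $C$. Replacing the second argument by the mixture over $a=(a_1,\dots,a_N)$ can only decrease it. By Markov's inequality, we can thus fix $\bar x$ and the $\bar s_j$ so that
$$I(a;\Pi\mid X)\le C(\mathcal L+1),\qquad\mathbb E\|\hat X-X\|^2\le CR/T.\tag{12}$$
Here $X$ is the uniform point $x\in\mathbb D$, and $\hat X$ is the corresponding coordinate of node 1's average decision.

Define
$$\Psi_j(x)=\big(2h\langle e_j,\bar x+hx-\bar s_j\rangle,\ \|\bar x+hx-\bar s_j\|^2\big).$$
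Then
$$\|x^0-s_j\|^2-h^2a_j^2=\Psi_{j2}(x)-a_j\Psi_{j1}(x).$$
So knowing $s_j$ and the exact range is equivalent to knowing $\ell_j(a_j,x)$. The first component of $\Psi_j$ is an affine function of $\langle e_j,x\rangle$. For small $h$, the derivative of the second in the direction of $E$ orthogonal to $e_j$ is bounded away from zero on $2\mathbb D$. Hence $\Psi_j$ meets the requirements of Section 5.1, uniformly in $\bar x$ and $\bar s_j$.

Treat the measurement errors as private randomness, and write the messages as bits in a fixed order. Given the inputs, a partial transcript constrains each node's randomness separately. The conditional law of the next bit therefore depends only on the speaker's line and the earlier bits. Likewise, the conditional law of $\hat X$ depends only on node 1's line and the transcript. Define these laws arbitrarily on impossible lines and histories. This gives a protocol.

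*Step 2: slowing down.* Suppose that the protocol has $n_0$ bits. Replace each bit by an odd number $k$ of copies, each flipped independently with probability $1/3$, and let all nodes continue with the majority. The new protocol is slow.

For every input, the new transcript and estimate can be coupled with the old ones as follows. Except with probability $n_0e^{-k/18}$, the estimates agree and the new transcript equals the old one passed through a fixed channel. The transcript has $n_0k$ bits, so the failure of this coupling changes entropies by $o(1)$ as $k\to\infty$.

For large $k$, the slow protocol therefore has $I(a;\Pi\mid X)\le\Lambda:=C(\mathcal L+1)$, where $\Lambda\ge1$. By (12) and Markov's inequality, it satisfies (P3) with $r=C(R/T)^{1/3}$. In case (ii), it is $(\epsilon,\delta')$-private with $\delta'$ arbitrarily close to $\delta$.

*Step 3: proof of (i).* The function $\varphi(y)=y\ln y-y+1$ is convex and nonnegative. Thus
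$$Z_t=\sum_i\int_0^1\varphi(\kappa_{i,t}(a|X))\,da$$
is a nonnegative submartingale. Its final mean is $\sum_iI(a_i;\Pi\mid X)\le\Lambda$. By Doob's inequality, $\max_tZ_t\le16\Lambda$ with probability at least $15/16$.

Let $K_1=e^{64\Lambda+1}$, so that $\varphi(y)\ge64\Lambda y$ for $y>K_1$. On the event above, each posterior gives mass at most $1/4$ to $\{\kappa>K_1\}$ and at most $1/2$ to $\{\kappa<1/e\}$. Hence $|\{\kappa\ge1/e\}|\ge1/(4K_1)$. So (P1) holds with $\Gamma=1$ and $K=\max\{K_0,4K_1\}$.

Next, for each $i$ and $a$, stop $\kappa_{i,t}(a|X)$ when it first exceeds $H$. At that time $\varphi(\kappa)\ge(\ln H-1)\kappa$. Optional stopping gives
$$\sum_i\mathbb P[\max_t\kappa_{i,t}(a_i|X)>H]\le\frac{\Lambda}{\ln H-1}.$$
So (P2) holds with $\ln H=1+\Lambda K^{55}\le K^{56}$. Lemma 5 yields $\ln(1/r)\le K^{93}\le e^{C(\mathcal L+1)}$, which proves (i).

*Step 4: proof of (ii).* Averaging the privacy inequality over slopes gives
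$$P_{x,i,a}[O]\le e^\epsilon P_x[O]+\delta',\qquad P_x[O]\le e^\epsilon P_{x,i,a}[O]+\delta'.$$
The process $\kappa_{i,t}(a|x)$ is a martingale under $P_x$, and its reciprocal is a martingale under $P_{x,i,a}$. By the maximal inequality, both
$$P_{x,i,a}\big[\max_t\kappa_{i,t}(a|x)>e^\Gamma\big]\quad\text{and}\quad P_x\big[\min_t\kappa_{i,t}(a|x)<e^{-\Gamma}\big]$$
are at most $p:=e^{\epsilon-\Gamma}+\delta'$.

Take $K=K_0$, $\Gamma=C_2(1+\epsilon)$ and $H=e^\Gamma$, with $C_2$ large. If $\delta(1+\epsilon)$ exceeds a sufficiently small constant, then (ii) already holds. Otherwise $Np\le K^{-55}/\Gamma$, which gives (P2).

By Markov's inequality, except with probability $2Np\le1/16$, the slopes whose posterior density ever falls below $e^{-\Gamma}$ have measure at most $1/2$ for every $i$. This gives (P1). Lemma 5 yields $\ln(1/r)\le C(1+\epsilon)^2$, which proves (ii). ∎

**Theorem 4.** Let Assumptions 1–2 hold. Let $\mathcal L^*(T,R)$ be the infimum of the leakage over algorithms with $R_T^i(x^0,s)\le R$ for all $i,x^0,s$. If $C(1+\nu\sqrt T)\le R\le T/3$, then
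$$c\ln\ln\frac TR-C\ \le\ \mathcal L^*(T,R)\ \le\ \frac{Nd}2\ln\ln\frac TR+C .$$

*Proof.* The lower bound is Theorem 3(i). For the upper bound, apply Theorems 1 and 2 with $J=\lceil C'\ln(T/R)\rceil$, where $C'$ is a sufficiently large constant. ∎

**Remark 3.** By Theorem 4, regret $T^{0.99}$, regret $O(\sqrt T)$ and, without measurement errors, bounded regret all cost $\Theta(\ln\ln T)$ nats. The lower bounds are asymptotic, and we have not tried to optimize their constants.

**Remark 4.** The accumulation of leakage over scales is not a formal property of linear equations. Over $\mathbb Z/2^k\mathbb Z$, let one node know $(a,x_2-ax_1)$ and another know $(a',x_1-a'x_2)$, with $a$ and $a'$ even. Once the lowest $j$ bits of $x_1$ and $x_2$ are public, the first node can announce the next bit of $x_2$, and the second can announce the next bit of $x_1$. All $k$ digits are then found with a transcript that depends only on $(x_1,x_2)$. Over the reals, Lemmas 2 and 4 exclude such a strategy.

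## 6. Conclusion

In distributed localization the minimizer carries no information about the sensors, yet every algorithm with sublinear first-order regret leaks an unbounded amount about their positions. The least leakage at regret $R$ has order $\ln\ln(T/R)$, and a Laplace-perturbed gradient method attains it.

We have not determined the leading constant or the optimal leakage for a moving target. The optimal differential privacy budget also remains open. For $\delta=1/\ln(T/R)$, our bounds place it between the orders $\sqrt{\ln(T/R)}$ and $\ln(T/R)\ln\ln(T/R)$.

## References

[1] Y. Zhou, T. Li, Privacy-preserving distributed online mirror descent for nonconvex optimization, arXiv:2501.04222, 2025.

[2] K. Lu, L. Wang, Online distributed optimization with nonconvex objective functions: Sublinearity of first-order optimality condition-based regret, IEEE Transactions on Automatic Control 67 (6) (2022) 3029–3035.

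[3] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, in: Theory of Cryptography Conference, 2006, pp. 265–284.

[4] Z. Huang, S. Mitra, N. Vaidya, Differentially private distributed optimization, in: International Conference on Distributed Computing and Networking, 2015.

[5] E. Nozari, P. Tallapragada, J. Cortés, Differentially private distributed convex optimization via functional perturbation, IEEE Transactions on Control of Network Systems 5 (1) (2018) 395–408.

[6] Y. Wang, A. Nedić, Tailoring gradient methods for differentially private distributed optimization, IEEE Transactions on Automatic Control 69 (2) (2024) 872–887.

[7] T. Shu, Y. Chen, J. Yang, Protecting multi-lateral localization privacy in pervasive environments, IEEE/ACM Transactions on Networking 23 (5) (2015) 1688–1701.

[8] E. Kushilevitz, Privacy and communication complexity, SIAM Journal on Discrete Mathematics 5 (2) (1992) 273–284.

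[9] H. K. Maji, M. Prabhakaran, M. Rosulek, Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation, in: Theory of Cryptography Conference, 2009.

[10] R. Künzler, J. Müller-Quade, D. Raub, Secure computability of functions in the IT setting with dishonest majority and applications to long-term security, in: Theory of Cryptography Conference, 2009.

[11] R. Bar-Yehuda, B. Chor, E. Kushilevitz, A. Orlitsky, Privacy, additional information, and communication, IEEE Transactions on Information Theory 39 (6) (1993) 1930–1943.

[12] J. Feigenbaum, A. D. Jaggard, M. Schapira, Approximate privacy: Foundations and quantification, arXiv:0910.5714, 2009.

[13] A. Ada, A. Chattopadhyay, S. A. Cook, L. Fontes, M. Koucký, T. Pitassi, The hardness of being private, ACM Transactions on Computation Theory 6 (1) (2014).

[14] F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, Journal of Functional Analysis 76 (1) (1988) 110–125.

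[15] M. Braverman, A. Garg, D. Pankratov, O. Weinstein, From information to exact communication, in: ACM Symposium on Theory of Computing, 2013.
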